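\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lie}{Lie}

\begin{document}

\title[Rank conditions and continuous spectrum]{Rank conditions for affiliated control systems with continuous spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{2020 {\it Mathematics Subject Classification.} 22E65, 46L10, 46L51, 81Q93, 93B05}

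\thanks{{\it Key words and phrases:} Bilinear control systems, Lie algebra rank condition, finite von Neumann algebras, recurrence, singular continuous spectrum}


\begin{abstract}
We study approximate controllability of bilinear systems whose Hamiltonians are affiliated with a finite von Neumann algebra. Giannakis and Hoefer stated a Lie algebra rank criterion for such systems when the drift has pure-point spectrum. We correct this criterion and extend it to all recurrent drifts and to arbitrarily small control amplitudes; its necessity is proved for log-integrable control Hamiltonians. Over the class of all finite algebras, recurrence is the optimal hypothesis for bounded amplitudes: every non-recurrent spectral measure occurs in a counterexample. The same holds for unbounded amplitudes once a two-level system is added to the drift. In ${\rm II}_1$ factors one can go further. For square-integrable control Hamiltonians, we prove the criterion under a non-resonance condition which is satisfied by a generic spectral measure on $[0,1]$ whose Fourier transform vanishes at infinity. On the other hand, the Cantor measure and every measure with an absolutely continuous part occur in counterexamples inside factors.
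\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Rank conditions in finite von Neumann algebras}
A bilinear quantum control system consists of a self-adjoint drift $V_0$ and self-adjoint control Hamiltonians $V_1,\hdots,V_N$. Up to a choice of sign, its propagator solves
\begin{gather}\label{eqn:system}
\frac{d}{dt}W(t)=i\Big(V_0+\sum_{j=1}^N u_j(t)V_j\Big)W(t),\qquad W(0)=I,
\end{gather}
where the real functions $u_j$ are piecewise constant. For matrices, the classical theory of Jurdjevic and Sussmann \cite{js} finds the reachable unitaries in two steps. The Lie algebra generated by $iV_0,\hdots,iV_N$ describes what could be reached if time ran in both directions. Compactness of the unitary group then makes the drift recurrent, so that negative times are not needed. Both steps are problematic in infinite dimensions. Keyl \cite{keyl} isolated the two problems, and dealt with them for bounded control Hamiltonians and a drift with pure-point spectrum.

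Giannakis and Hoefer \cite{gh} proposed to study systems whose Hamiltonians are affiliated with a finite von Neumann algebra $(\M,\tau)$. By the work of Ando and Matsuzawa \cite{am}, the skew-adjoint affiliated operators form a topological Lie algebra $\fr u(\M)$, in which $iV_0,\hdots,iV_N$ generate a closed Lie subalgebra $\fr l$. The system is \textit{strongly $\M$-controllable} if its propagators are strongly dense in $U(\M)$. The criterion \cite[Corollary 4.15]{gh} states that, if $V_0$ has pure-point spectrum, this is equivalent to the \textit{rank condition} $\fr l=\fr u(\M)$. Our aim is to find out how far the spectral hypothesis can be weakened.

The criterion first needs a correction, since the rank condition is not necessary even for $\M=\bb C^2$ (Remark \ref{rem:correction}). We replace it by a rank condition on the traceless part of $\fr u(\M)$, together with a condition on determinants in the type I part of $\M$. In type ${\rm II}_1$ these reduce to $\fr l=\fr u(\M)$. Theorem \ref{thm:recurrent} shows that the two conditions are sufficient whenever $V_0$ is \textit{recurrent}, meaning that $e^{it_nV_0}\to I$ strongly along some sequence $t_n\to\infty$. They are necessary, for any drift, provided that $\tau(\log(1+|V_j|))<\infty$ for $j\geq1$. The use of recurrence here is classical (see \cite{bb,js,keyl}); the work lies in the necessity.

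\subsection{Drift terms with continuous spectrum}
Recurrence remains the usual way of reversing a drift in general controllability criteria, including the recent one of Lonigro \cite{lonigro} for rank-one controls. The non-resonance criteria of \cite{bccs,cmsb} likewise assume a basis of eigenvectors. Continuous spectrum has been treated for particular models, such as ensembles of Bloch equations \cite{bcr} and certain Schr\"odinger equations on $\bb R^d$ \cite{bp}, by means of large controls adapted to the model. We ask instead which spectral measures $\mu$ of the drift, taken with respect to $\tau$, make the rank condition sufficient for every system.

When all finite algebras are allowed and the amplitudes $|u_j|$ are bounded, we obtain a complete answer: these are exactly the recurrent measures (Theorem \ref{thm:optimal}). With unbounded amplitudes, as in \cite{gh}, recurrence of $\mu$ is still necessary and sufficient if the drift is given the spectral measure $\mu*\frac12(\delta_0+\delta_1)$, which amounts to adding a two-level system.

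These counterexamples have a center, and for factors the answer is different. In Theorem \ref{thm:resolvable} we prove the rank criterion in every ${\rm II}_1$ factor, for square-integrable control Hamiltonians and arbitrarily small amplitudes, whenever $\mu$ is \textit{resolvable}. This means that $\mu$ is non-atomic and well approximated by finite sets without resonances. A generic probability measure on $[0,1]$ whose Fourier transform vanishes at infinity is resolvable. The criterion therefore holds for many drifts with $e^{itV_0}\to0$ weakly, where no recurrence is available. If, in addition, the drift generates a maximal abelian subalgebra, no brackets have to be computed: the system is controllable precisely when its Hamiltonians generate $\M$ as a von Neumann algebra.

Some spectral hypothesis is needed in factors as well. Every measure with a nonzero absolutely continuous part occurs in a system which satisfies the rank condition in a ${\rm II}_1$ factor but is not strongly $\M$-controllable (Theorem \ref{thm:ac}). The Cantor measure occurs in such a system in the hyperfinite ${\rm II}_1$ factor (Example \ref{ex:cantor}).

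\subsection{Contents}
Section \ref{sec:preliminaries} fixes notation and records the facts about affiliated operators that we use. Section \ref{sec:lie} compares the dynamical Lie algebra with the dynamical group, and gives the criterion for recurrent drifts. Resolvable drifts are treated in Section \ref{sec:resolvable}, and the counterexamples are constructed in Section \ref{sec:obstructions}. Section \ref{sec:examples} contains two examples in the hyperfinite factor, along with the questions that we leave open.

\section{Preliminaries}\label{sec:preliminaries}
Throughout, $\M$ is a von Neumann algebra on a separable Hilbert space and $\tau$ is a faithful normal tracial state on $\M$. We write $p^\perp=I-p$ for a projection $p$, and $E_{\cl N}$ for the trace-preserving conditional expectation onto a von Neumann subalgebra $\cl N$.

\subsection{Affiliated operators}
The following facts are standard; see \cite{am,nelson}. The closed, densely defined operators affiliated with $\M$ form a $*$-algebra $L^0=L^0(\M,\tau)$. It is a complete metrizable topological $*$-algebra for convergence in measure, which agrees with the strong resolvent topology, and it contains $\M$ as a dense subalgebra. All closures in $L^0$ refer to this topology. On norm-bounded subsets of $\M$, it coincides with the strong topology and with the topologies of $\|a\|_1=\tau(|a|)$ and $\|a\|_2=\tau(a^*a)^{1/2}$. Distances in $U(\M)$ will be measured with the bi-invariant metric $\|u-v\|_1$.

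Let $\rk(a)$ be the trace of the support projection of $a\in L^0$. Then $\rk$ is subadditive and $\rk(bac)\leq\rk(a)$. A sequence tends to $0$ in measure if, for every $\epsilon>0$, its terms are eventually sums of an operator of norm at most $\epsilon$ and an operator of rank at most $\epsilon$.

The set of skew-adjoint elements of $L^0$ is denoted by $\fr u(\M)$. The exponential map $\fr u(\M)\to U(\M)$ is continuous and onto. Since the sum of two elements of $\fr u(\M)$ is essentially skew-adjoint, Trotter's formula \cite[Theorem VIII.31]{rs} gives $e^{X+Y}=\lim_n(e^{X/n}e^{Y/n})^n$ for all $X,Y\in\fr u(\M)$. By \cite[Theorem 4.6]{am}, if $G\subseteq U(\M)$ is a closed subgroup, then
\begin{gather*}
\Lie(G)=\{X\in\fr u(\M):\ e^{tX}\in G\text{ for all }t\in\bb R\}
\end{gather*}
is a closed real Lie subalgebra of $\fr u(\M)$.

\begin{lemma}\label{lem:basic}
Let $X,Y\in\fr u(\M)$.
\begin{itemize}
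\item[(i)] We have $\|e^X-e^Y\|_1\leq\|X-Y\|_1$.
\item[(ii)] If a closed real subspace of $\fr u(\M)$ contains $e^{tX}Ye^{-tX}$ for all $t\in\bb R$, then it contains $[X,Y]$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), write $e^X=\lim_n(e^{Y/n}e^{(X-Y)/n})^n$ and use $\|e^{(X-Y)/n}-I\|_1\leq\|X-Y\|_1/n$. For (ii), the spectral theorem gives $(e^{tX}-I)/t\to X$ in measure as $t\to0$. By continuity of multiplication, $(e^{tX}Ye^{-tX}-Y)/t\to[X,Y]$.
\end{proof}

\subsection{Traces and determinants}
Write $\M=\M_{\rm II}\oplus\bigoplus_{n\geq1}M_n(\cl Z_n)$, where $\M_{\rm II}$ is of type ${\rm II}_1$, each $\cl Z_n$ is abelian, and any summand may be absent. Then $L^0$ is the topological product of $L^0(\M_{\rm II})$ and the algebras $M_n(L^0(\cl Z_n))$. Put $\cl Z_{\rm I}=\bigoplus_n\cl Z_n$. The unnormalized trace and the determinant on the matrix summands define continuous surjections
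\begin{gather*}
\Tr:L^0\to L^0(\cl Z_{\rm I}),\qquad\det:U(\M)\to U(\cl Z_{\rm I}),
\end{gather*}
which ignore $\M_{\rm II}$ and satisfy $\det e^X=e^{\Tr X}$ for $X\in\fr u(\M)$. We set
\begin{gather*}
\fr{su}(\M)=\{X\in\fr u(\M):\ \Tr X=0\}.
\end{gather*}
In particular, $\fr{su}(\M)=\fr u(\M)$ when $\M$ is of type ${\rm II}_1$.

\begin{lemma}\label{lem:commutators}
The closed real span of $\{[X,Y]:X,Y\in\fr u(\M)\}$ is $\fr{su}(\M)$.
\end{lemma}
\begin{proof}
It suffices to show, in each summand, that the closed complex span $C$ of all commutators in $L^0$ contains $\ker\Tr$. In $M_n(L^0(\cl Z_n))$, this kernel is spanned by the commutators $e_{ab}\otimes f$ and $(e_{aa}-e_{bb})\otimes f$ with $a\neq b$. In $\M_{\rm II}$, any projection $p$ is a sum of $2^m$ equivalent projections. If $p_m$ is one of them, then $p-2^mp_m\in C$ and $\rk(2^mp_m)\leq2^{-m}$. Hence $p\in C$, and the projections span a dense subspace.
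\end{proof}

\subsection{Control systems and spectral measures}
A \textit{system} is a tuple $(V_0,\hdots,V_N)$ of self-adjoint elements of $L^0$. It \textit{generates} $\M$ if the spectral projections of its entries do. For $y\in\bb R^N$ put $V(y)=V_0+\sum_jy_jV_j$ and $|y|=\max_j|y_j|$. The propagators of (\ref{eqn:system}) of \textit{duration} $T$ are the products
\begin{gather}\label{eqn:propagator}
e^{it_mV(y^{(m)})}\cdots e^{it_1V(y^{(1)})},\qquad t_r\geq0,\quad t_1+\cdots+t_m=T.
\end{gather}

\begin{definition}
For $0<\rho\leq\infty$, let $\cl R^\rho$ be the closure in $U(\M)$ of the set of propagators (\ref{eqn:propagator}), of any duration, with $|y^{(r)}|<\rho$ for all $r$. Let $\cl G$ be the closed group generated by the unitaries $e^{itV_j}$ with $t\in\bb R$ and $0\leq j\leq N$. Let $\fr l$ be the closed real Lie algebra generated by $iV_0,\hdots,iV_N$.
\end{definition}

Thus strong $\M$-controllability means $\cl R^\infty=U(\M)$. Each $\cl R^\rho$ is a semigroup, and the facts above give $\fr l\subseteq\Lie(\cl G)$ and $\cl R^\rho\subseteq\cl G$.

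The \textit{spectral measure} of a self-adjoint $V\in L^0$ is the probability measure $\mu$ on $\bb R$ with Fourier transform $\hat\mu(t)=\tau(e^{itV})$. We call $\mu$ and $V$ \textit{recurrent} if $\hat\mu(t_n)\to1$ for some sequence $t_n\to\infty$. As $\|e^{itV}-I\|_2^2=2-2\,{\rm Re}\,\hat\mu(t)$, this says that $e^{it_nV}\to I$ strongly. Purely atomic measures are recurrent, by simultaneous Diophantine approximation. So are many non-atomic ones, such as the law of $\sum_m\pm2^{-m^2}$ with independent fair signs (take $t_n=2\pi2^{n^2}$). At the other extreme, $\mu$ is a \textit{Rajchman measure} if $\hat\mu$ vanishes at infinity. In that case $\mu$ is non-atomic and $e^{itV}\to0$ weakly.

\section{The dynamical Lie algebra}\label{sec:lie}
In this section, we first decide when $\cl G=U(\M)$, with no assumption on the drift. We then deduce the controllability criterion for recurrent drifts.

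\subsection{From the group to the Lie algebra}
The main difficulty is that $\fr l$ is not obviously invariant under conjugation by $\cl G$. Since $L^0$ need not be locally convex, the usual arguments with differential equations and exponential series are not available. A mild integrability condition restores the series. Call $Y\in L^0$ \textit{log-integrable} if $\tau(\log(1+|Y|))<\infty$; this holds whenever $\tau(|Y|^p)<\infty$ for some $p>0$.

\begin{lemma}\label{lem:series}
Let $X\in\fr u(\M)$ be arbitrary, and let $Y\in L^0$ be log-integrable. Then the series $\sum_{k\geq0}(\ad X)^kY/k!$ converges in measure to $e^XYe^{-X}$.
\end{lemma}
\begin{proof}
For $a\in L^0$ put $\Delta_n(a)=e^Xae^{-X}-\sum_{k\leq n}(\ad X)^ka/k!$. Collecting terms according to the power of $X$ to the left of $a$, we see that $\Delta_n(a)$ is a sum of $n+2$ terms of the form $bac$. Let $q_n$ be the spectral projection of $|Y|$ for $(e^n,\infty)$, and let $Y_n=Yq_n^\perp$. Log-integrability gives $n\tau(q_n)\to0$, and so
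\begin{gather*}
\rk\Delta_n(Y-Y_n)\leq(n+2)\tau(q_n)\to0.
\end{gather*}
Given $\epsilon>0$, choose a spectral projection $p$ of $X$ with $\tau(p^\perp)<\epsilon$ and $r=\|Xp\|<\infty$. As $p$ commutes with $X$,
\begin{gather*}
\|p\Delta_n(Y_n)p\|=\Big\|\sum_{k>n}\frac{(\ad Xp)^k(pY_np)}{k!}\Big\|\leq e^n\sum_{k>n}\frac{(2r)^k}{k!}\to0.
\end{gather*}
Finally, $\Delta_n(Y_n)-p\Delta_n(Y_n)p$ has rank at most $2\epsilon$. These three estimates show that $\Delta_n(Y)\to0$ in measure.
\end{proof}

The next lemma adapts Herstein's argument on Lie ideals \cite{herstein}.

\begin{lemma}\label{lem:ideal}
Suppose that $V_0,\hdots,V_N$ generate $\M$. Let $\fr t\subseteq\fr u(\M)$ be a closed real subspace which contains $iV_1,\hdots,iV_N$ and is invariant under conjugation by $U(\M)$. Then $\fr{su}(\M)\subseteq\fr t$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic} (ii), the closed self-adjoint space $L=\fr t+i\fr t$ satisfies $[L,L^0]\subseteq L$. Let
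\begin{gather*}
\cl T=\{a\in L^0:\ [a,L^0]\subseteq L\},
\end{gather*}
so that $[\cl T,L^0]\subseteq L\subseteq\cl T$. The identity $[ab,c]=[a,bc]+[b,ca]$ shows that $\cl T$ is a closed $*$-subalgebra. For $a,b\in\cl T$ and $c,d\in L^0$ we have
\begin{gather*}
[a,b]c=[a,bc]-b[a,c]\in\cl T,\qquad d[a,b]c=[d,[a,b]c]+[a,b]cd\in\cl T.
\end{gather*}
Hence $\cl T$ contains the closed two-sided ideal $\cl J$ of $L^0$ generated by $[\cl T,\cl T]$. The ideal $\cl J\cap\M$ is closed under bounded strong limits, so it equals $z\M$ for a central projection $z$. As $\cl J$ contains the support of each of its elements, $\cl J=zL^0$. Therefore $z^\perp\cl T$ is commutative, and $z\,\fr{su}(\M)\subseteq\fr t$ by Lemma \ref{lem:commutators}.

If $a\in\cl T$ and $p\in\M$ is a projection, then
\begin{gather}\label{eqn:corner}
pap^\perp=\tfrac12\big([p,a]+[p,[p,a]]\big)
\end{gather}
lies in $\cl T$. So $z^\perp pap^\perp$ is normal with square zero, and must vanish. It follows that $z^\perp a$ commutes with all projections, and is central. In particular $z^\perp V_1,\hdots,z^\perp V_N$ are central. Then $z^\perp\M$ is generated by its center and the single self-adjoint operator $z^\perp V_0$, so it is abelian and $z^\perp\fr{su}(\M)=0$.
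\end{proof}

\begin{theorem}\label{thm:group}
For a system $(V_0,\hdots,V_N)$, consider the conditions:
\begin{itemize}
\item[(R)] $\fr{su}(\M)\subseteq\fr l$;
\item[(D)] the unitaries $\exp\big(i\sum_{j=0}^Nt_j\Tr V_j\big)$, for $t\in\bb R^{N+1}$, are dense in $U(\cl Z_{\rm I})$.
\end{itemize}
If (R) and (D) hold, then $\cl G=U(\M)$. The converse holds if $V_1,\hdots,V_N$ are log-integrable. For $\M$ of type ${\rm II}_1$, (D) is void and (R) is the rank condition.
\end{theorem}
\begin{proof}
Assume (R) and (D), and put $\fr g=\Lie(\cl G)$. Let $q\in\M$ be the sum of the matrix units $e_{11}$ of the summands $M_n(\cl Z_n)$. For each $X\in\fr u(\M)$ we have $X-q\Tr X\in\fr{su}(\M)\subseteq\fr g$. In particular, $iq\Tr V_j\in\fr g$ for all $j$. By (D), $\cl G$ contains $qv+q^\perp$ for every $v\in U(\cl Z_{\rm I})$. Thus $q\Tr X\in\fr g$ for every $X\in\fr u(\M)$, which gives $\fr g=\fr u(\M)$ and $\cl G=U(\M)$.

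Conversely, let $\cl G=U(\M)$. Then the system generates $\M$, and applying $\det$ gives (D). By Lemma \ref{lem:series}, the set of log-integrable elements of $\fr l$ is invariant under conjugation by each $e^{itV_k}$, $0\leq k\leq N$. So for $j\geq1$ we have $u(iV_j)u^*\in\fr l$ whenever $u$ is a finite product of such unitaries, and by continuity whenever $u\in U(\M)$. Applying Lemma \ref{lem:ideal} to the closed span of these conjugates gives (R).
\end{proof}

In the presence of a maximal abelian subalgebra there is a simpler test, which we will use twice. The bimodule property in its proof was established for Lie subalgebras of $\cl B(H)$ by Shulman and Shulman \cite[Proposition 6.3]{ss}.

\begin{proposition}\label{prop:masa}
Suppose that $V_0,\hdots,V_N$ generate $\M$, and let $\cl A\subseteq\M$ be maximal abelian. If a closed subgroup $G\subseteq U(\M)$ contains both $\cl G$ and $U(\cl A)$, then $G=U(\M)$.
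\end{proposition}
\begin{proof}
Let $\cl N=(\Lie(G)+i\Lie(G))\cap\M$. This self-adjoint subspace contains $\cl A$, is normalized by $G$, and is closed under commutators and bounded strong limits. We claim that, for $x\in\M$,
\begin{gather}\label{eqn:test}
x\in\cl N\iff pxq\in\cl N\text{ for all projections }p,q\in\cl A\text{ with }pq=0.
\end{gather}
The forward implication follows from two applications of (\ref{eqn:corner}), as $pxq=q^\perp(pxp^\perp)q$. For the other, take a refining sequence of finite partitions of unity $P_n$ generating $\cl A$. Then $\sum_{p\in P_n}pxp\to E_{\cl A'\cap\M}(x)=E_{\cl A}(x)$, so $x-E_{\cl A}(x)$ is a bounded strong limit of sums of corners $pxq$ with $pq=0$.

By (\ref{eqn:test}), $\cl N$ is stable under left and right multiplication by projections of $\cl A$. If $x,y\in\cl N$ and $p,q$ are as in (\ref{eqn:test}), then $pxyq=[px,yq]\in\cl N$. Hence $xy\in\cl N$, and $\cl N$ is a von Neumann algebra.

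Fix $j$, and put $u_t=e^{itV_j}$ and $z_t=u_t^*E_{\cl N}(u_t)$. Since $u_t$ normalizes $\cl N$, we have $E_{\cl N}(u_t)x=u_txu_t^*E_{\cl N}(u_t)$ for $x\in\cl N$. Thus $z_t\in\cl N'\cap\M\subseteq\cl A$. Applying $E_{\cl N}$ to the equality $E_{\cl N}(u_t)=u_tz_t$ gives $z_t=z_t^2$. Moreover $z_t$ commutes with $u_t$, because conjugation by $u_t$ commutes with $E_{\cl N}$. Therefore
\begin{gather*}
u_tz_{t/n}=E_{\cl N}(u_{t/n})^n\in\cl N.
\end{gather*}
As $z_{t/n}\to I$ strongly, $u_t\in\cl N$. We conclude that $\cl N=\M$, and so $G=U(\M)$.
\end{proof}

\subsection{Recurrent drifts}
Combining Theorem \ref{thm:group} with the usual recurrence argument \cite{bb,js,keyl} gives the corrected and extended form of the criterion of \cite{gh}.

\begin{theorem}\label{thm:recurrent}
Let $0<\rho\leq\infty$. Suppose that $V_0$ is recurrent or, more generally, that $V(y)$ is recurrent for some $y$ with $|y|<\rho$. Then $\cl R^\rho=\cl G$. Consequently $\cl R^\rho=U(\M)$ if (R) and (D) hold, and in particular if $\fr l=\fr u(\M)$. If $V_1,\hdots,V_N$ are log-integrable, then (R) and (D) are also necessary.
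\end{theorem}
\begin{proof}
By Trotter's formula, $C=\{X\in\fr u(\M):e^{tX}\in\cl R^\rho\text{ for all }t\geq0\}$ is a convex cone. If $e^{it_nV(y)}\to I$ with $t_n\to\infty$, then $e^{-itV(y)}=\lim_ne^{i(t_n-t)V(y)}$, and so $\pm iV(y)\in C$. As $iV(y')\in C$ for all $y'$ near $y$, we obtain $\pm iV_j\in C$ for $j\geq1$, and then $\pm iV_0\in C$. Thus $\cl R^\rho=\cl G$. The rest follows from Theorem \ref{thm:group} and the inclusion $\fr l\subseteq\Lie(\cl G)$.
\end{proof}

\begin{corollary}
Let $V_0\in L^0$ be any self-adjoint operator. There is a norm-dense $G_\delta$ set of self-adjoint $V_1\in\M$ for which $(V_0,V_1)$ is strongly $\M$-controllable if and only if (R) and (D) hold.
\end{corollary}
\begin{proof}
The set of $V_1$ for which $V_0+V_1$ is recurrent is $\bigcap_n\bigcup_{t>n}\{V_1:\|e^{it(V_0+V_1)}-I\|_1<1/n\}$, which is a $G_\delta$ by Lemma \ref{lem:basic} (i). It is dense, since rounding the spectrum of $V_0+V_1$ to $\epsilon\bb Z$ changes $V_1$ by at most $\epsilon$ in norm.
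\end{proof}

\begin{remark}\label{rem:correction}
\rm Let $\M=\bb C^2$, $V_0=(1,\sqrt2)$ and $V_1=0$. This system is strongly $\M$-controllable by Kronecker's theorem, although $\fr l$ is one-dimensional. So the equality $\fr l=\Lie(\cl G)$ of \cite[Theorem 4.13]{gh}, and the necessity in \cite[Corollary 4.15]{gh}, do not hold as stated. We use neither of them.
\end{remark}

\section{Controllability without recurrence}\label{sec:resolvable}
In this section, we show that in a factor the controls can undo a drift which never returns by itself. We approximate the drift by operators with finite, non-resonant spectrum, and excite all their transitions at once. This is done in a time short enough for the approximation to remain valid.

\subsection{Resolvable measures}
Let $F\subseteq\bb R$ have $n\geq2$ elements. Form the list consisting of $0$ and of the $n(n-1)$ differences $a-a'$, where $a,a'\in F$ are distinct. Let $\gamma(F)$ be the minimum of $1/n$ and the smallest distance between two entries of the list. Thus $\gamma(F)=0$ if a difference is repeated.

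\begin{definition}
A non-atomic probability measure $\mu$ on $\bb R$ is {\rm resolvable} if, for every $\epsilon>0$, there is a finite set $F$ with
\begin{gather}\label{eqn:resolvable}
|F|\int_{\bb R}\dist(x,F)\,d\mu(x)<\epsilon\,\gamma(F).
\end{gather}
\end{definition}

Let $\cl P_0$ be the set of Rajchman probability measures on $[0,1]$, with the metric $\sup_t|\hat\mu(t)-\hat\nu(t)|$. By L\'evy's continuity theorem, this metric is complete and its convergent sequences converge weakly. Rajchman measures on independent sets go back to Rudin \cite{rudin_one}, and the combination of random sampling with Baire's theorem below follows K\"orner \cite{korner}.

\begin{proposition}\label{prop:generic}
The resolvable measures form a dense $G_\delta$ subset of $\cl P_0$.
\end{proposition}
\begin{proof}
The set $O_\epsilon$ of all $\mu\in\cl P_0$ satisfying (\ref{eqn:resolvable}) for some $F$ is open, and it suffices to show that it is dense. Let $\mu\in\cl P_0$. Dilating $\mu$ by $1-2\eta$ and convolving with the uniform law on $[0,\eta]$ gives measures which tend to $\mu$ in $\cl P_0$ as $\eta\to0$. So we may assume that $\mu$ has a bounded density and is supported in $[0,1-\eta]$.

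Sample $x_1,\hdots,x_n$ independently from $\mu$. Let $F_n$ be the set of these points, and $\sigma_n$ their empirical measure. Any two entries of the list defining $\gamma(F_n)$ differ by a nonzero integer linear form in the $x_r$. Such a form has modulus less than $n^{-5}$ with probability $O(n^{-5})$, and there are at most $n^4$ of them. Hence, with probability tending to one, $|F_n|=n$ and $\gamma(F_n)\geq n^{-5}$. Also with probability tending to one,
\begin{gather*}
\sup_{|t|\leq n^8}|\hat\sigma_n(t)-\hat\mu(t)|\leq n^{-1/4}+2/n.
\end{gather*}
This follows from Hoeffding's inequality at the $O(n^9)$ points of $n^{-1}\bb Z\cap[-n^8,n^8]$, since both transforms are $1$-Lipschitz.

For large $n$, fix a sample with these properties. Let $\kappa_n$ be the uniform law on $[0,n^{-7}]$, and let $\mu_n=\sigma_n*\kappa_n\in\cl P_0$. The left side of (\ref{eqn:resolvable}) for $\mu_n$ and $F_n$ is at most $n^{-6}\leq\gamma(F_n)/n$, so eventually $\mu_n\in O_\epsilon$. Finally,
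\begin{gather*}
\hat\mu_n-\hat\mu=(\hat\sigma_n-\hat\mu)\hat\kappa_n+\hat\mu(\hat\kappa_n-1).
\end{gather*}
The first term tends to zero uniformly because $|\hat\kappa_n(t)|\leq2/n$ for $|t|\geq n^8$. The second does so because $\hat\mu$ vanishes at infinity.
\end{proof}

\subsection{The rank criterion in a factor}
Resonant excitation and averaging are standard tools for drifts with discrete spectrum; see, for instance, \cite{chambrion}. We need a version whose error is explicit in the number of eigenvalues.

\begin{lemma}\label{lem:averaging}
Let $|F|=n$, $\gamma=\gamma(F)>0$ and $T\geq1/\gamma$. Let $(p_a)_{a\in F}$ be projections in $\M$ with sum $I$, and put $K=\sum_aap_a$ and $b=\sum_a\beta_ap_a$, where $|\beta_a|=1$. There is a real step function $u$ on $[0,T]$ with $|u|\leq n^2/T$ such that, for every self-adjoint $V\in L^2(\M,\tau)$, the propagator $W$ of $K+u(t)V$ satisfies
\begin{gather*}
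\|W(T)-e^{iTK}be^{iV}b^*\|_1\leq20\big(\|V\|_2+\|V\|_2^2\big)\frac{n}{\gamma T}.
\end{gather*}
\end{lemma}
\begin{proof}
The set $\Lambda=F-F$ is $\gamma$-separated and has at most $n^2$ elements. Put $c_0=1$ and $c_{a-a'}=\beta_a\overline{\beta_{a'}}$ for $a\neq a'$; this is unambiguous as $\gamma>0$. We first take $V$ bounded, and use the continuous control
\begin{gather*}
u(t)=\frac1T\sum_{\nu\in\Lambda}c_\nu e^{i\nu t},
\end{gather*}
which is real and bounded by $n^2/T$. The operators $V^\lambda=\sum_{a-a'=\lambda}p_aVp_{a'}$, for $\lambda\in\Lambda$, are orthogonal in $L^2(\M,\tau)$ and have sum $V$. They satisfy
\begin{gather*}
e^{-itK}Ve^{itK}=\sum_\lambda e^{-i\lambda t}V^\lambda,\qquad bVb^*=\sum_\lambda c_\lambda V^\lambda.
\end{gather*}
Consequently $u(t)e^{-itK}Ve^{itK}=bVb^*/T+Z'(t)$, where
\begin{gather*}
Z(t)=\frac1T\sum_\lambda z_\lambda(t)V^\lambda,\qquad z_\lambda(t)=\sum_{\nu\neq\lambda}\frac{c_\nu e^{i(\nu-\lambda)t}}{i(\nu-\lambda)}.
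\end{gather*}

For $\gamma$-separated frequencies, the inequality of Montgomery and Vaughan \cite{mv} gives
\begin{gather*}
\int_0^T\Big|\sum_\nu\alpha_\nu e^{i\nu t}\Big|^2dt\leq\Big(T+\frac{2\pi}{\gamma}\Big)\sum_\nu|\alpha_\nu|^2\leq8T\sum_\nu|\alpha_\nu|^2.
\end{gather*}
We also have $\sum_{\nu\neq\lambda}|\nu-\lambda|^{-2}\leq\pi^2/(3\gamma^2)$, and hence $|z_\lambda|\leq2n/\gamma$ by the Cauchy--Schwarz inequality. Using the orthogonality of the $V^\lambda$, we obtain
\begin{gather}\label{eqn:bounds}
\int_0^Tu^2dt\leq\frac{8n^2}{T},\qquad\int_0^T\|Z\|_2^2\,dt\leq\frac{27\|V\|_2^2}{\gamma^2T},\qquad\sup_t\|Z(t)\|_2\leq\frac{2n\|V\|_2}{\gamma T}.
\end{gather}

Let $\widetilde W(t)=e^{-itK}W(t)$ and $Y(t)=be^{-itV/T}b^*$. Then $(Y\widetilde W)'=iYZ'\widetilde W$, while $\|Y'\|_2=\|V\|_2/T$ and $\|\widetilde W'\|_2=|u|\,\|V\|_2$. Integration by parts, H\"older's inequality and (\ref{eqn:bounds}) yield
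\begin{align*}
\|Y(T)\widetilde W(T)-I\|_1&\leq\|Z(0)\|_2+\|Z(T)\|_2+\|V\|_2\int_0^T\Big(\frac1T+|u|\Big)\|Z\|_2\,dt\\
&\leq\big(4\|V\|_2+20\|V\|_2^2\big)\frac{n}{\gamma T}.
\end{align*}
The left side equals $\|W(T)-e^{iTK}be^{iV}b^*\|_1$. Now replace $u$ by a step function with the same bound, at distance at most $n/(\gamma T)$ from $u$ in $L^1[0,T]$. By Duhamel's formula, this changes $W(T)$ by at most $\|V\|_2\,n/(\gamma T)$. The step function does not depend on $V$, so the estimate extends to all self-adjoint $V\in L^2(\M,\tau)$ by truncation and Lemma \ref{lem:basic} (i).
\end{proof}

\begin{theorem}\label{thm:resolvable}
Let $\M$ be a ${\rm II}_1$ factor. Suppose that the spectral measure of $V_0$ is resolvable and that $V_1,\hdots,V_N\in L^2(\M,\tau)$. The following are equivalent:
\begin{itemize}
\item[(i)] $\cl R^\rho=U(\M)$ for every $\rho>0$;
\item[(ii)] the system is strongly $\M$-controllable;
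\item[(iii)] $\fr l=\fr u(\M)$.
\end{itemize}
If the von Neumann algebra $\cl A$ generated by $V_0$ is maximal abelian in $\M$, they are also equivalent to:
\begin{itemize}
\item[(iv)] $V_0,\hdots,V_N$ generate $\M$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and Theorem \ref{thm:group} gives (ii)$\Rightarrow$(iii)$\Rightarrow$(iv). If (iii) holds, or if (iv) holds and $\cl A$ is maximal abelian, then Theorem \ref{thm:group} or Proposition \ref{prop:masa} shows that
\begin{gather}\label{eqn:generation}
U(\cl A)\text{ and }\{e^{isV_j}:s\in\bb R,\ j\geq1\}\text{ generate a dense subgroup of }U(\M).
\end{gather}
We fix $\rho>0$, and deduce from (\ref{eqn:generation}) that $\cl R^\rho=U(\M)$.

Let $\mu$ be the spectral measure of $V_0$. Choose finite sets $F_k$ such that $n_kd_k/\gamma_k\to0$, where $n_k=|F_k|$, $\gamma_k=\gamma(F_k)$ and $d_k=\int\dist(x,F_k)\,d\mu>0$. Put $T_k=(n_k/(\gamma_kd_k))^{1/2}$. Since $\gamma_k\leq1/n_k$,
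\begin{gather}\label{eqn:scales}
\frac{n_k^2}{T_k}\leq\frac{n_k}{\gamma_kT_k}=T_kd_k\longrightarrow0.
\end{gather}
Let $K_k\in\cl A$ be obtained by rounding $V_0$ to a nearest point of $F_k$, so that $\|V_0-K_k\|_1=d_k\to0$. Let $\cl A_k\subseteq\cl A$ be the finite-dimensional unital algebra generated by $K_k$.

Give the group of all sequences $g=(g_k)$ in $U(\M)$ the bi-invariant pseudometric $\limsup_k\|g_k-g_k'\|_1$, and identify $U(\M)$ with the constant sequences. Let $\Gamma=\prod_kU(\cl A_k)$. Let $\Sigma$ be the closed subgroup generated by the sequences $be^{isV_j}b^*$ with $b\in\Gamma$, $s\in\bb R$ and $j\geq1$. It is normalized by the closure $\overline\Gamma$.

\smallskip
\noindent\textit{Step 1: if $g\in\Sigma$, then $\dist(e^{iT_kK_k}g_k,\cl R^\rho)\to0$.} The sequences with this property form a closed set. So we may assume that $g=g^{(m)}\cdots g^{(1)}$, where $g^{(r)}=b^{(r)}e^{is_rV_{j_r}}b^{(r)*}$ and $b^{(r)}\in\Gamma$. Put $h_k=e^{iT_kK_k/m}\in U(\cl A_k)$, and divide $[0,T_k]$ into $m$ equal intervals. On the $r$-th interval, use the control of Lemma \ref{lem:averaging} with $K=K_k$, $V=s_rV_{j_r}$ and $b=h_k^{r-1}b_k^{(r)}$. By (\ref{eqn:scales}), for large $k$ the lemma applies and the amplitudes are less than $\rho$. With the drift $K_k$, the resulting propagator is within $o(1)$ of
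\begin{gather*}
\big(h_k^mg_k^{(m)}h_k^{1-m}\big)\cdots\big(h_k^2g_k^{(2)}h_k^{-1}\big)\big(h_kg_k^{(1)}\big)=e^{iT_kK_k}g_k.
\end{gather*}
By Lemma \ref{lem:basic} (i), restoring the drift $V_0$ changes it by at most $T_kd_k=o(1)$.

\smallskip
\noindent\textit{Step 2: $U(\M)\subseteq\Sigma$.} We have $\|E_{\cl A_k}(a)-a\|_2\to0$ for $a=e^{itV_0}$, since $e^{itK_k}\to e^{itV_0}$. These unitaries span a $\|\cdot\|_2$-dense subspace of $\cl A$, so the same holds for all $a\in\cl A$. Thus each projection $p\in\cl A$ is the limit of the projections $1_{[1/2,1]}(E_{\cl A_k}(p))\in\cl A_k$. It follows that
\begin{gather}\label{eqn:cut}
bp+p^\perp\in\overline\Gamma\qquad\text{for all }b\in\Gamma\text{ and all projections }p\in\cl A.
\end{gather}
Taking $b$ scalar, and forming products and limits, gives $U(\cl A)\subseteq\overline\Gamma$. The closed group $G=\Sigma\cap U(\M)$ is therefore normalized by $U(\cl A)$, and it contains $e^{isV_j}$ for $j\geq1$. By (\ref{eqn:generation}), $G$ is normal in $U(\M)$ and the system generates $\M$. Lemma \ref{lem:ideal}, applied to $\Lie(G)$, gives $G=U(\M)$.

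\smallskip
\noindent\textit{Step 3: $\Gamma\subseteq\Sigma$.} Let $b\in\Gamma$ and $m\geq1$. Since $\mu$ is non-atomic, there are projections $p_0,\hdots,p_m\in\cl A$ of equal trace with sum $I$. Since $\M$ is a factor, there are $v_r\in U(\M)$ with $v_rp_rv_r^*=p_0$. For $1\leq r\leq m$ put $b^{(r)}=bp_r+p_r^\perp$. By (\ref{eqn:cut}) and Step 2,
\begin{gather*}
c^{(r)}=\big(b^{(r)}v_rb^{(r)*}\big)v_r^*\in\Sigma.
\end{gather*}
The terms of $v_rb^{(r)*}v_r^*$ commute with $p_0$ and act as the identity on the range of $p_0^\perp$. Hence $c=c^{(1)}\cdots c^{(m)}\in\Sigma$ satisfies $c_kp_0^\perp=b_kp_0^\perp$, and $\|c_k-b_k\|_1\leq2/(m+1)$ for all $k$. As $m$ is arbitrary and $\Sigma$ is closed, $b\in\Sigma$.

\smallskip
To finish, let $v\in U(\M)$. By Steps 2 and 3, the sequence $g_k=e^{-iT_kK_k}v$ lies in $\Sigma$. Step 1 then says that $v\in\cl R^\rho$.
\end{proof}

\section{Obstructions to controllability}\label{sec:obstructions}
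In this section, we construct systems which satisfy the rank condition and are not controllable. There are two different mechanisms.

\subsection{Optimality of recurrence}
The rank condition says nothing about how long it takes to produce a given bracket. A non-recurrent drift, on the other hand, eventually moves a fixed distance away from every compact set. We will arrange that the controls never catch up with it.

\begin{lemma}\label{lem:escape}
If a self-adjoint $V\in L^0$ is not recurrent, there is $c>0$ such that, for every compact $C\subseteq U(\M)$, we have $\dist(e^{itV},C)\geq c$ for all sufficiently large $t$.
\end{lemma}
\begin{proof}
Let $3c=\liminf_{t\to\infty}\|e^{itV}-I\|_1>0$. Suppose that $\|e^{it_nV}-u_n\|_1<c$, with $u_n\in C$ and $t_n\to\infty$. Passing to a subsequence, we may assume that $(u_n)$ converges and $t_{n+1}-t_n\to\infty$. Then $\limsup_n\|e^{i(t_{n+1}-t_n)V}-I\|_1\leq2c$, a contradiction.
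\end{proof}

\begin{proposition}\label{prop:slow}
Let $\cl Q$ be of type ${\rm II}_1$, and let $\cl Q_1\subseteq\cl Q_2\subseteq\cdots$ be finite-dimensional unital $*$-subalgebras with strongly dense union. Put $\M=M_4(\cl Q)$ and $\M_k=M_4(\cl Q_k)$. Let $V\in L^0$ be self-adjoint and not recurrent. Suppose that, for each $k$, we can write $V=K_k+Z_k$, where $K_k\in\M_k$ is self-adjoint and $Z_k$ commutes with $\M_k$.
\begin{itemize}
\item[(i)] There are self-adjoint $V_1,V_2\in\M$ such that $(V,V_1,V_2)$ satisfies $\fr l=\fr u(\M)$, while $\cl R^\rho\neq U(\M)$ for every $\rho<\infty$.
\item[(ii)] Suppose also that each $K_k$ is a diagonal $4\times4$ matrix whose first two diagonal entries have disjoint spectra. Then $V_1,V_2$ can be chosen so that, in addition, $\cl R^\infty\neq U(\M)$.
\end{itemize}
\end{proposition}
\begin{proof}
By a \textit{system of level $k$} we mean a triple $(w^*Vw,X_1,X_2)$, where $w\in U(\M_k)$ and $X_1,X_2\in\M_k$ are self-adjoint. It is then also of level $k+1$. Since $w^*Vw=w^*K_kw+Z_k$, the iterated brackets of length at least two of $iw^*Vw,iX_1,iX_2$ do not involve $Z_k$, and they lie in $\fr{su}(\M_k)$. Call the system \textit{full} if they span $\fr{su}(\M_k)$.

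\smallskip
\noindent\textit{Step 1: full systems are dense.} We use the fact that every semisimple real Lie algebra is generated by two elements \cite{kuranishi}. In case (i), we fix $w=I$ and take $(X_1,X_2)$ as the parameter. In case (ii), we fix $X_1,X_2\in M_4(\bb C)$ such that $iX_1,iX_2$ generate $\fr{su}(4)$, and take $w$ as the parameter. We claim that, at each level, the system is full for a dense set of parameters. The parameter space is a connected real-analytic manifold, and the determinant of any list of $\dim\fr{su}(\M_k)$ brackets is an analytic function on it. So it suffices to find one full system. In case (i), take a generating pair of the semisimple Lie algebra $\fr{su}(\M_k)$.

In case (ii), let $L$ be the complex Lie algebra generated by $\fr{sl}_4(\bb C)$ and $K=w^*K_kw$. Taking brackets with matrix units shows that $\cl S=\{s\in\cl Q_k:e_{ab}\otimes s\in L\}$ is the same for all $a\neq b$. It is a unital $*$-algebra, because $L$ is self-adjoint and $[e_{13}\otimes s,e_{32}\otimes s']=e_{12}\otimes ss'$. It contains the entry $K_{12}$, because $e_{12}\otimes K_{12}$ is a weight component of $K$ for the diagonal subalgebra of $\fr{sl}_4(\bb C)$. Suppose that $K_{12}$ generates $\cl Q_k$ as a unital $*$-algebra. Then $L$ contains all $e_{ab}\otimes\cl Q_k$ with $a\neq b$, and these generate the perfect Lie algebra $[\M_k,\M_k]$. Hence $[L,L]=[\M_k,\M_k]$, and the system is full.

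To find such a $w$, recall that the single generators of a finite-dimensional ${\rm C}^*$-algebra form a nonempty open set. Let $s$ be a generator of $\cl Q_k$, and let $D_1,D_2$ be the first two diagonal entries of $K_k$. Their spectra are disjoint, so $D_1x-xD_2=s$ for some $x\in\cl Q_k$. For $w=\exp(\epsilon(e_{12}\otimes x-e_{21}\otimes x^*))$ we get $K_{12}=\epsilon s+O(\epsilon^2)$, which is a generator for small $\epsilon>0$.

\smallskip
\noindent\textit{Step 2: construction of the system.} By Lemma \ref{lem:escape}, there are $c>0$ and times $T_k\nearrow\infty$ such that
\begin{gather}\label{eqn:escape}
\dist(e^{itV},U(\M_k))\geq c\qquad\text{for all }t\geq T_k.
\end{gather}
Fix a basis of each $\fr{su}(\M_k)$ and a metric for the topology of $L^0$. For triples $S,S'$ whose entries differ by bounded operators, let $\|S-S'\|$ be the sum of the operator norms of the three differences. Given a full system $S_k$ of level $k$, continuity of brackets provides $\eta_k>0$ such that:
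\begin{itemize}
\item[(a)] $\eta_kT_{k+1}\leq1/k$;
\item[(b)] if $\|S'-S_k\|\leq\eta_k$, then the Lie algebra generated by $iS'$ comes within $1/k$ of every basis element of $\fr{su}(\M_1),\hdots,\fr{su}(\M_k)$.
\end{itemize}
By Step 1, we may choose full systems $S_k$ and numbers $\eta_k$ inductively, with
\begin{gather*}
\|S_{k+1}-S_k\|+\|w_{k+1}-w_k\|\leq2^{-k}\min(\eta_1,\hdots,\eta_k),
\end{gather*}
where $w_k$ is the unitary in $S_k$. Here we use that the drifts of $S_{k+1}$ and $S_k$ differ by the bounded operator $w_{k+1}^*K_{k+1}w_{k+1}-w_k^*K_{k+1}w_k$. The limit is a system $S=(w^*Vw,X_1,X_2)$ with $w\in U(\M)$, $X_1,X_2\in\M$ and $\|S-S_k\|\leq\eta_k$ for all $k$. By (b), its closed Lie algebra contains every $\fr{su}(\M_k)$. Since $\bigcup_k\M_k$ is dense in $L^0$, Lemma \ref{lem:commutators} shows that $S$ satisfies the rank condition.

\smallskip
\noindent\textit{Step 3: $S$ is not controllable.} Consider a control of amplitude less than $\rho$ and duration $T\in[T_k,T_{k+1}]$. The corresponding propagator of $S_k$ lies in $e^{iTZ_k}U(\M_k)=e^{iTV}U(\M_k)$. By (\ref{eqn:escape}), its distance from $I$ is at least $c$. By Lemma \ref{lem:basic} (i) and (a), the propagator of $S$ differs from it by at most $(1+\rho)/k$ in case (i). In case (ii) the two systems have the same control Hamiltonians, so the difference is at most $1/k$, even when $\rho=\infty$.

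In both cases there is thus a time $T_*$ such that all admissible propagators of $S$ of duration at least $T_*$ lie at distance at least $c/2$ from $I$. If $W$ is any admissible propagator, then $e^{iT_*w^*Vw}W$ is one of these. Hence $e^{-iT_*w^*Vw}\notin\cl R^\rho$. We conclude by conjugating $S$ with $w$, that is, by taking $V_j=wX_jw^*$.
\end{proof}

Let $R$ denote the hyperfinite ${\rm II}_1$ factor, and let $\beta=\frac12(\delta_0+\delta_1)$.

\begin{theorem}\label{thm:optimal}
For a probability measure $\mu$ on $\bb R$, the following are equivalent:
\begin{itemize}
\item[(i)] $\mu$ is recurrent;
\item[(ii)] for every $(\M,\tau)$, every system with $\fr l=\fr u(\M)$ whose drift has spectral measure $\mu$ satisfies $\cl R^\rho=U(\M)$ for some $\rho<\infty$;
\item[(iii)] for every $(\M,\tau)$, every system with $\fr l=\fr u(\M)$ whose drift has spectral measure $\mu*\beta$ is strongly $\M$-controllable.
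\end{itemize}
If $\mu$ is not recurrent, then (ii) and (iii) fail in $L^\infty(\bb R,\mu)\,\overline\otimes\,R$, with two bounded control Hamiltonians.
\end{theorem}
\begin{proof}
We first note that $\mu$ is recurrent if and only if $\mu*\beta$ is. If $\hat\mu(t_n)\hat\beta(t_n)\to1$, then $|\hat\beta(t_n)|\to1$. This forces $\hat\beta(t_n)\to1$, and so $\hat\mu(t_n)\to1$. Conversely, let $\hat\mu(t_n)\to1$ with $t_n\to\infty$. We may assume that $e^{it_n}$ converges and that $t_{n+1}-t_n\to\infty$, and then both $\hat\mu$ and $\hat\beta$ tend to $1$ along $t_{n+1}-t_n$. Theorem \ref{thm:recurrent} now shows that (i) implies (ii) and (iii).

Suppose that $\mu$ is not recurrent. Let $\cl Q=L^\infty(\bb R,\mu)\,\overline\otimes\,R$, which is isomorphic to $M_4(\cl Q)$. Refining finite partitions of $\bb R$ and increasing matrix subalgebras of $R$ provide the subalgebras $\cl Q_k$. The coordinate function $x$ is a central element of $L^0(M_4(\cl Q))$ with spectral measure $\mu$. Proposition \ref{prop:slow} (i), with $V=x$ and $K_k=0$, shows that (ii) fails. Next take $K_k={\rm diag}(0,1,0,1)$ for all $k$, and $V=K_k+x$. This operator has spectral measure $\mu*\beta$, and Proposition \ref{prop:slow} (ii) shows that (iii) fails.
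\end{proof}

\begin{remark}
\rm By Proposition \ref{prop:generic} and Theorem \ref{thm:resolvable}, there are non-recurrent measures for which no counterexample to (ii) with bounded control Hamiltonians exists in a factor. The center used in the proof above therefore cannot be avoided in general.
\end{remark}

\subsection{Absolutely continuous spectrum}
The second obstruction is a bounded operator on $L^2(\M,\tau)$ which is conserved by the control and increased by the drift. The link between such monotonicity and absolutely continuous spectrum is classical \cite{putnam}. The operator below is a variant of the dual operators which Voiculescu introduced in free probability \cite{voiculescu}.

\begin{theorem}\label{thm:ac}
Let $\mu$ be a probability measure on $\bb R$ with a nonzero absolutely continuous part. There are a ${\rm II}_1$ factor $\M$ and a system $(V_0,V_1)$, where $V_0$ has spectral measure $\mu$ and $V_1$ is bounded, which satisfies $\fr l=\fr u(\M)$ and is not strongly $\M$-controllable.
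\end{theorem}
\begin{proof}
By \cite[Theorem 5.2.2]{rudin_two}, there is a Cantor set $E\subseteq\bb R$ on which every continuous unimodular function is a uniform limit of characters $x\mapsto e^{isx}$. Let $\nu$ be a non-atomic probability measure on $E$. Put $\cl A=L^\infty(\bb R,\mu)$ and $\cl D=L^\infty(E,\nu)$, with coordinate functions $V_0$ and $V_1$ respectively. Then $\{e^{isV_1}:s\in\bb R\}$ is dense in $U(\cl D)$. Let $\M=\cl A*\cl D$ be the tracial free product.

It is well known that $\cl D$ is maximal abelian in $\M$ (see \cite{popa}). Indeed, $L^2(\M)\ominus L^2(\cl D)$ is a multiple of the $\cl D$-bimodule $L^2(\nu\times\nu)$, which has no nonzero central vector as $\nu$ is non-atomic. By freeness, nonzero elements of trace zero in $\cl D$ and in $\cl A$ never commute. So $\M$ is a ${\rm II}_1$ factor. Proposition \ref{prop:masa} gives $\cl G=U(\M)$, and Theorem \ref{thm:group} gives $\fr l=\fr u(\M)$.

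Let $h$ be the density of the absolutely continuous part of $\mu$. The formula $Jf=\sqrt h\,f$ defines a nonzero contraction $J:L^2(\mu)\to L^2(\bb R)$ which intertwines multiplication by $e^{itx}$. Let $P_0$ be the projection of $L^2(\bb R)$ onto the Hardy space $H^2$ of the upper half-plane, and let $P_t=e^{-itx}P_0e^{itx}$. The projections $P_t$ increase from $0$ to $I$ as $t$ runs over $\bb R$. Thus, with $B_0=J^*P_0J$, the function
\begin{gather*}
t\mapsto e^{-itV_0}B_0e^{itV_0}=J^*P_tJ
\end{gather*}
is nondecreasing and not constant.

Let $\cl F^\circ\subseteq L^2(\M)$ be the closed span of the alternating words in trace-zero elements of $\cl A$ and $\cl D$ whose last letter lies in $\cl D$. Let $\cl F=\bb CI\oplus\cl F^\circ$. The map $\xi\otimes a\mapsto\xi a$ identifies $\cl F\otimes L^2(\cl A)$ with $L^2(\M)$, and we put $B=I\otimes B_0$. Left multiplication by $\cl D$ preserves $\cl F$, so it acts on the first tensor factor and commutes with $B$. Left multiplication by $\cl A$ preserves $\cl F^\circ$, so it commutes with $B$ on $\cl F^\circ\otimes L^2(\cl A)$. On the remaining summand $L^2(\cl A)$ it is ordinary multiplication. It follows that $t\mapsto e^{-itV_0}Be^{itV_0}$ is nondecreasing and not constant.

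Now consider the closed semigroup
\begin{gather*}
\cl S=\{u\in U(\M):\ u^*Bu\geq B\text{ on }L^2(\M)\}.
\end{gather*}
It contains $U(\cl D)$ and $e^{itV_0}$ for $t\geq0$, so it contains $\cl R^\infty$ by Trotter's formula. If $u$ and $u^*$ both lie in $\cl S$, then $u$ commutes with $B$. Hence $e^{-itV_0}\notin\cl S$ for some $t>0$, and $\cl R^\infty\neq U(\M)$.
\end{proof}

\section{Examples and further discussion}\label{sec:examples}
We end with two systems in the hyperfinite factor. Both have bounded Hamiltonians and satisfy the rank condition, and neither drift is recurrent. Only the first is controllable.

\begin{example}[An ergodic Schr\"odinger operator with controlled hopping]
\rm Let $\Phi$ be an invertible ergodic transformation of $[0,1]$ preserving Lebesgue measure. Let $\M=L^\infty[0,1]\rtimes_\Phi\bb Z\cong R$, and let $v\in\M$ be the unitary implementing the Koopman action. By Proposition \ref{prop:generic}, there is a resolvable measure $\mu\in\cl P_0$. Take $V_0\in L^\infty[0,1]$ to be its quantile function, and put $V_1=v+v^*$.

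The function $V_0$ is strictly increasing, so it generates the maximal abelian subalgebra $L^\infty[0,1]$. Since $\Phi$ is aperiodic, $I$ is a sum of projections $p\in L^\infty[0,1]$ for which $vpv^*$ and $v^*pv$ are orthogonal. For each of these, $(vpv^*)V_1p=vp$. Hence $V_0$ and $V_1$ generate $\M$. By Theorem \ref{thm:resolvable}, the propagators of $V_0+u(t)V_1$ are dense in $U(\M)$ under any prescribed positive bound on $|u|$, even though $e^{itV_0}\to0$ weakly.
\end{example}

\begin{example}[The Cantor measure]\label{ex:cantor}
\rm Let $\M=\overline\bigotimes_{m\geq1}M_2(\bb C)\cong R$, let $q_m$ be the projection ${\rm diag}(0,1)$ in the $m$-th factor, and put
\begin{gather*}
V_0=\sum_{m\geq1}2\cdot3^{-m}q_m.
\end{gather*}
Its spectral measure $\mu$ is the middle-thirds Cantor measure, and $|\hat\mu(t)|=\prod_{m\geq1}|\cos(3^{-m}t)|$. For $t\geq3/2$, some $3^{-m}t$ lies in $[1/2,3/2)$. Thus $|\hat\mu(t)|\leq\cos(1/2)$, and $\mu$ is not recurrent.

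Identify the first two factors with $M_4(\bb C)$. Let $\M_k$ consist of the first $k+2$ factors, and let $K_k$ be the corresponding partial sum of $V_0$. The four diagonal entries of $K_k$ have their spectra in the four disjoint intervals at the second stage of the Cantor construction. Proposition \ref{prop:slow} (ii) therefore provides self-adjoint $V_1,V_2\in\M$ for which the rank condition holds and strong $\M$-controllability fails. In particular, singular spectrum alone is not a sufficient hypothesis in factors.
\end{example}

\begin{remark}
\rm We leave two questions open. First, we do not know whether log-integrability can be dropped from the converse in Theorem \ref{thm:group}; it is used only through Lemma \ref{lem:series}. Second, we have not determined exactly which spectral measures make the rank condition sufficient in all ${\rm II}_1$ factors. For square-integrable control Hamiltonians, this class contains all recurrent and all resolvable measures, consists of singular measures, and does not contain the Cantor measure.
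\end{remark}

\end{document}
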